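# Nested Counterfactual Identification from Transplants of Unmeasured Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete methods for identifying nested counterfactuals assume that every variable in the causal diagram is measured. Many mediators cannot be measured in full, although they can be moved from one unit to another. We determine what such transplants identify. Each unmeasured variable takes values in an arbitrary space and is either sealed, movable to one recipient, or divisible among any number of recipients. We assume independent and identically distributed units, exact transplants that can be freely combined with a given family of surrogate experiments, and finite-valued measured variables satisfying positivity. For nested counterfactuals of measured outcomes, we give a graphical criterion that can be checked in polynomial time. It is sufficient for all domains, and necessary when domain sizes are not fixed in advance. It covers conditional distributions, and designs with or without reciprocal exchange. In particular, if all unmeasured variables are divisible and reciprocal exchange is allowed, transplants identify exactly the same such queries as measuring those variables and setting them at will.

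## 1 Introduction

Questions about mechanisms are questions about nested counterfactuals. To ask whether a diet $X$ affects weight $Y$ through the gut microbiome $M$ is to ask about $Y_{x,M_{x'}}$, the weight reached under one diet with the microbiome that another would have produced [16].

Much is known about the identification of such quantities. Causal effects have complete criteria from observations [20, 22] and from surrogate experiments [2, 11, 14]. Path-specific effects are characterized by recanting witnesses and districts [1, 19]. Shpitser and Pearl [21] treated counterfactuals when all experiments are available. Correa, Lee and Bareinboim [4] brought these lines together in the algorithm ctfID, which takes a nested query and an arbitrary family of experiments.

These results require every vertex of the diagram to be measured. That is a severe demand on a mediator, because the measurement must capture everything about it that matters downstream. Later work lets different studies record different variables [13], or replaces a hidden mediator by sufficiently informative proxies [7]. Without such information, even randomizing $X$ does not identify the distribution of $Y_{x,M_{x'}}$.

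For concreteness, consider what a biologist can do instead. She can feed a donor the diet $x'$ and transfer its microbiome to a recipient on the diet $x$. Transfers of microbiota are an established technique [23]. If $M$ and $Y$ are unconfounded, the recipient's weight is distributed as $Y_{x,M_{x'}}$, and nobody has measured $M$. The experiment performs the nesting physically.

This simple argument does not cover mediators that affect variables nobody can manipulate, or several mediators that interact under confounding. To our knowledge, there is no general account of what transplants identify. We give one for exact, freely combinable transplants and finite-valued, positive measured variables. Necessity always refers to domain sizes that are not fixed in advance. Our contributions are as follows.

1. We give a necessary and sufficient graphical criterion for identifying nested counterfactuals of measured outcomes from transplants and arbitrary surrogate experiments (Theorem 1). Theorem 3 does the same for conditional distributions.
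2. We show that, for these queries, dividing and reciprocally exchanging the unmeasured variables is exactly as useful as measuring and controlling them (Corollary 1). Neither division nor reciprocity can be dropped.
3. Under uniform positivity, we construct unbiased estimators whose cost does not depend on the unmeasured state spaces. Designs with $N$ units leave an ambiguity that is exponentially small in $N$, and in general no faster decay is possible (Theorem 2).

The appendices contain full, self-contained proofs.

### 1.1 Preliminaries

A structural causal model (SCM) has a finite set $\mathbf V$ of endogenous variables and mutually independent exogenous variables $\mathbf U$. Each $V\in\mathbf V$ is a measurable function $f_V$ of its parents $\mathrm{Pa}(V)$ and of a subset $\mathbf U_V\subseteq\mathbf U$. The acyclic diagram $\mathcal G$ has an edge into $V$ from each parent, and an edge $V\leftrightarrow V'$ when $\mathbf U_V\cap\mathbf U_{V'}\ne\emptyset$. Functions may ignore arguments.

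For a set $\mathbf S$, we write $\mathrm{Pa}(\mathbf S)$ and $\mathbf U_{\mathbf S}$ for the unions over its members, and $\mathcal G[\mathbf S]$ for the induced subgraph. A *c-component* is a connected component under bidirected edges. We fix a topological order of $\mathbf V$.

## 2 SCMs and Transplant Experiments

Partition $\mathbf V$ into measured variables $\mathbf O$, with finite domains, and unmeasured variables $\mathbf H$, with arbitrary measurable domains. Each unmeasured variable has one of three types.

- A *sealed* variable cannot be moved.
- The value of a *movable* variable can be used by one unit, either the one that produced it or another.
- The value of a *divisible* variable can be used by any number of units.

Let $\mathbf T$ consist of the movable and divisible variables. We call their values *specimens*. Let $\mathcal Z$ be a nonempty family of subsets of $\mathbf O$, the available surrogate experiments. The member $\emptyset$ stands for passive observation.

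**Definition 1 (Design).** A design has finitely many units $i=1,\dots,N$, with independent copies of $\mathbf U$. For each unit it specifies:

1. an experiment $\mathbf Z_i\in\mathcal Z$ and a value $\mathbf z_i$;
2. a set $\mathbf S_i\subseteq\mathbf V\setminus\mathbf Z_i$ of *generated* variables, with $\mathrm{Pa}(\mathbf S_i)\setminus\mathbf T\subseteq\mathbf S_i\cup\mathbf Z_i$;
3. for each $M\in\mathbf T\cap\mathrm{Pa}(\mathbf S_i)$, a donor $d_i(M)$ that generates $M$, possibly $i$ itself.

For movable $M$, the map $i\mapsto d_i(M)$ must be injective. Unit $i$ sets $\mathbf Z_i=\mathbf z_i$ and computes each $V\in\mathbf S_i$ by $f_V$. It reads a parent $M\in\mathbf T$ from the value generated by $d_i(M)$, and all other arguments from itself. The *record* consists of the values of $\mathbf S_i\cap\mathbf O$ for all $i$. The design is *one-way* if always $d_i(M)\le i$.

Every design is well defined, since its units can advance together through the topological order. A one-way design can be run one unit after another. An *unrestricted* design may include reciprocal exchange.

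We consider models satisfying
$$P(\mathbf O=\mathbf o\mid do(\mathbf T=\mathbf t))>0\quad\text{for all }\mathbf o,\mathbf t. \tag{P}$$
No positivity is required of the unmeasured variables.

### 2.1 Nested Counterfactuals

A nested counterfactual of $Y$ is an expression $Y_{X_1=a_1,\dots,X_k=a_k}$. Each $a_j$ is either a nested counterfactual of $X_j$ or, if $X_j$ is measured, a constant. A *query event* $\mathcal E$ is a finite conjunction of statements that nested counterfactuals of measured variables equal given constants.

**Definition 2 (Identifiability).** Fix $\mathcal G$, the types, $\mathcal Z$, and one of the two classes of designs. The probability $P(\mathcal E)$ is *identifiable* if it takes the same value in any two models that

- have diagram $\mathcal G$ and satisfy (P);
- have the same measured domains, containing the constants in $\mathcal E$;
- give the same distribution to the record of every design in the class.

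We use a symbolic version of the unnesting in [4]. A *call* of $V$ is an expression $V(a_P:P\in\mathrm{Pa}(V))$, where each $a_P$ is a call of $P$ or, for measured $P$, a constant. Its value is obtained by applying $f_V$. All calls in a query use the same $\mathbf U$.

**Lemma 1 (Normal form).** In polynomial time, one can either find that $\mathcal E$ is contradictory or rewrite it using a set of distinct calls with the following properties. Some calls are *pinned* to constants, and $\mathcal E$ says that they take those values. No pinned call is an argument. Every other call, called *free*, is an argument of some call.

*Proof.* The expression $Y_{\mathbf X=\mathbf a}$ equals $a_Y$ if $Y\in\mathbf X$, and $Y(P_{\mathbf X=\mathbf a}:P\in\mathrm{Pa}(Y))$ otherwise. Unfolding this rule creates at most $|\mathbf V|$ calls per subscript. Evaluate directly any statement that compares two constants.

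Now visit the variables in topological order. Merge calls of the current variable that have identical arguments, and report a contradiction if a call is pinned to two values. Replace each occurrence of a pinned call as an argument by its constant. This preserves the event, because the replacement changes no value when that pin holds. ∎

Give each free call its own new symbol as a *label*. The label of a pinned call is its constant, and a constant is its own label. Distinct calls of a variable then have distinct vectors of argument labels.

Let $\mathbf W$ be the set of variables that have calls. When each has exactly one, write $\ell_V$ for the label of the call of $V$, and $\ell_{P\to V}$ for the label of its argument at $P$. An unmeasured parent $P$ of $V\in\mathbf W$ then lies in $\mathbf W$ and satisfies $\ell_{P\to V}=\ell_P$.

### 2.2 Graphical Tools

**Definition 3 (Augmented diagram).** The diagram $\mathcal G^\dagger$ is obtained from $\mathcal G$ by adding the following edges for each unmeasured $M$.

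| Type of $M$ | Added bidirected edges |
|---|---|
| sealed | between $M$ and each of its children |
| movable | between every two children of $M$ |
| divisible | none |

**Definition 4 (Blocks).** For unrestricted designs, the *blocks* are the c-components of $\mathcal G^\dagger[\mathbf W]$. For one-way designs, they are the strongly connected components of the following directed graph on $\mathbf W$. Each bidirected edge of $\mathcal G^\dagger[\mathbf W]$ gives arcs in both directions, and each edge $M\to V$ with $M\in\mathbf T$ gives one arc.

A block $\mathbf C$ is *consistent* if, for every variable $P$, the labels $\ell_{P\to V}$ at its children $V\in\mathbf C$ agree with one another, and also with $\ell_P$ when $P\in\mathbf C$.

**Definition 5 (Hedge, adapted from [20]).** Let $\mathbf Z\in\mathcal Z$ be disjoint from a block $\mathbf C$. A *hedge* for $(\mathbf C,\mathbf Z)$ is a set $\mathbf F$ with
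$$\mathbf C\subsetneq\mathbf F\subseteq\mathbf C\cup\big(\mathbf V\setminus(\mathbf Z\cup\mathbf T)\big)$$
in which every vertex has both a directed path and a bidirected path to $\mathbf C$ within $\mathcal G^\dagger[\mathbf F]$.

## 3 Counterfactual Identification from Transplants and Experiments

**Theorem 1 (Complete criterion).** Let $\mathcal E$ be in normal form, and fix either class of designs. Then $P(\mathcal E)$ is identifiable in the sense of Definition 2 if and only if

1. no variable has two calls;
2. every block is consistent;
3. for every block $\mathbf C$, some $\mathbf Z\in\mathcal Z$ is disjoint from $\mathbf C$ and has no hedge.

Algorithm 1 decides these conditions in polynomial time. If they fail, two models with finite domains witness non-identifiability.

> **Algorithm 1: TransplantID**
>
> 1. Put $\mathcal E$ in normal form. Return $0$ if it is contradictory.
> 2. Return FAIL if a variable has two calls or a block is inconsistent.
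> 3. For each block $\mathbf C$ and each $\mathbf Z\in\mathcal Z$ disjoint from it, start from $\mathbf S=\mathbf C\cup(\mathbf V\setminus(\mathbf Z\cup\mathbf T))$. Apply the following steps until neither changes $\mathbf S$, and accept $\mathbf Z$ if then $\mathbf S=\mathbf C$.
>    - *Sum:* delete the set of vertices with no directed path to $\mathbf C$ in $\mathcal G[\mathbf S]$.
>    - *Divide:* delete the set of vertices with no bidirected path to $\mathbf C$ in $\mathcal G^\dagger[\mathbf S]$.
> 4. Return FAIL if some block has no accepted experiment. Otherwise return one accepted experiment and its sequence of deletions for each block. These determine formula (1).

*Proof outline.* A hedge survives both steps, and a final set $\mathbf S\ne\mathbf C$ is itself a hedge. Hence the algorithm tests exactly the stated conditions.

For sufficiency, assign one unit to each block $\mathbf C_1,\dots,\mathbf C_r$, and connect the units by transplants as the query prescribes. Appendix A proves
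$$P(\mathcal E)=\sum_{(\mathbf o^1,\dots,\mathbf o^r)\in\Omega}\mathbb E\left[\frac{\mathbb 1\{\text{unit }j\text{ records }\mathbf o^j\text{ for every }j\}}{\prod_j\prod_{\mathbf D\in\mathcal D_j}q_{\mathbf D}(\mathbf o^j\mid\mathbf s^j)}\right]. \tag{1}$$
Here $\Omega$ is a finite list, $\mathcal D_j$ contains the sets deleted by Divide steps for $\mathbf C_j$, and $\mathbf s^j$ denotes the divisible specimens given to unit $j$.

The denominators are propensities that depend on unmeasured values. They are recovered by giving the same specimens to further recipients. The added edges of $\mathcal G^\dagger$ ensure that no denominator requires a copy of a movable specimen.

For necessity, Appendix B plants a signal in the joint parity of a block. The query detects the signal, while its contribution to every design cancels exactly. ∎

**Corollary 1 (Transplants can replace measurement).** Suppose that all of $\mathbf H$ is divisible and designs are unrestricted. In the sense of Definition 2, $P(\mathcal E)$ is identifiable if and only if it is identifiable when all variables are measured and the experiments are $\{\mathbf Z\cup\mathbf R:\mathbf Z\in\mathcal Z,\ \mathbf R\subseteq\mathbf H\}$.

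*Proof.* Apply Theorem 1 to both problems. In both, $\mathcal G^\dagger=\mathcal G$, and the calls and blocks coincide. In the measured problem, enlarging $\mathbf R$ to $\mathbf H\setminus\mathbf C$ can only remove hedges for $\mathbf C$. With that choice the two versions of condition 3 are the same. ∎

The following examples separate the kinds of access. Throughout, $x\ne x'$.

**Example 1 (Moving helps).** Take $X\to M\to Y$ and $X\leftrightarrow Y$, with $\mathcal Z=\{\emptyset\}$. If $M$ is sealed, a hedge prevents the identification of $P(Y_x=y)$. If $M$ is movable, the blocks are $\{M\}$ and $\{Y\}$, and
$$P(Y_x=y)=P(Y^{\rm recipient}=y\mid X^{\rm donor}=x).$$
This is front-door identification without a measurement of the mediator.

**Example 2 (Dividing helps more).** Take the complete directed graph with order $X,M,L,Y$ and no bidirected edges. Only $M$ is unmeasured, and $\mathcal Z=\{\{X\}\}$. The counterfactual $Y_{x,L_{x',M_x}}$ isolates the path $X\to L\to Y$. If $M$ is movable, then $\{L,Y\}$ is an inconsistent block.

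If $M$ is divisible, all blocks are singletons. Take $M$ from a donor under $do(x)$, and give it to unit 2 under $do(x')$ and unit 3 under $do(x)$. Then give it to new recipients under $do(x)$ until one shows the same $L$ as unit 2. If this takes $G$ recipients, then
$$P(Y_{x,L_{x',M_x}}=y)=\mathbb E\big[G\cdot\mathbb 1\{L^{(2)}=L^{(3)},\ Y^{(3)}=y\}\big].$$

**Example 3 (Reciprocity helps).** Take $L\to M\to Y$, $X\to M$, $X\to Y$ and $L\leftrightarrow Y$. Let $L$ and $M$ be divisible, and let $\mathcal Z=\{\{X\}\}$. For $Y_{x,M_{x'}}$, the unrestricted blocks are $\{L,Y\}$ and $\{M\}$. A unit under $do(x)$ sends $L$ to a unit under $do(x')$ and receives $M$ in return, which identifies the query. For one-way designs, $\{L,M,Y\}$ is a single inconsistent block. No collection of one-way designs identifies the query, however many units they use.

Example 2 uses an unbounded number of recipients. This cannot be avoided in general, but the error from stopping early decays quickly.

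**Theorem 2 (Number of units).** Fix a query and class of designs satisfying the conditions of Theorem 1. Fix also the measured domains and $\eta>0$, and consider models in which all probabilities in (P) are at least $\eta$.

- **(a)** There is an unbiased estimator of $P(\mathcal E)$ whose variance and expected number of units are bounded uniformly over these models, whatever the unmeasured domains.
- **(b)** There are $K,c>0$ such that two of these models that agree on all designs of the class with at most $N$ units differ in $P(\mathcal E)$ by at most $Ke^{-cN}$.
- **(c)** Take $M\to X\to Y$ and $M\to Y$, with $M$ divisible, $X,Y$ binary, $\mathcal Z=\{\emptyset\}$ and $\eta=1/8$. Then $P(Y_{X=1}=1)$ is identifiable. Yet for every $N$, two such models agree on all designs in which each specimen is used by at most $N$ units, and differ in this probability by at least $\frac14(4e)^{-N-1}$.

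The proof is in Appendix D.

## 4 Conditional Counterfactual Distributions

Let $\mathbf Y_*$ be a finite list of nested counterfactuals of measured variables. Let $\mathcal F$ be a query event that is not contradictory. We ask whether the whole distribution $P(\mathbf Y_*\mid\mathcal F)$ is identifiable, applying Definition 2 to models with $P(\mathcal F)>0$.

Unfold $\mathbf Y_*$ and $\mathcal F$ together, and normalize as in Lemma 1 using only the pins of $\mathcal F$. Members of $\mathbf Y_*$ that become constants or pinned calls are known given $\mathcal F$. The others are free calls, which we call *targets*. A target need not be an argument.

Join two calls if one is an argument of the other, or if their variables are equal or share a bidirected edge in $\mathcal G$. Discard the connected components that contain no target. What remains is the *reduced system*. This step corresponds to the use of ancestral components in [4].

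**Theorem 3 (Conditional criterion).** For either class of designs, $P(\mathbf Y_*\mid\mathcal F)$ is identifiable in this sense if and only if the reduced system satisfies conditions 1–3 of Theorem 1.

*Proof outline.* Discarded components are independent of the rest and cancel on conditioning. For necessity, we run the counterexample in two modes, only one of which carries the signal. The signal then changes the odds of the modes, which normalization preserves. See Appendix C. ∎

## 5 Relation with ctfID and Hierarchical Causal Models

When $\mathbf H=\emptyset$, designs supply exactly the distributions $P_{\mathbf z}(\mathbf V)$ for $\mathbf Z\in\mathcal Z$. Our conditions then express the ctfID criterion [4] for unspecified domains, under positivity, whose importance was shown in [11]. We claim no novelty for that case. The two pruning steps and the factorization in Lemma 2 below are those of Tian and Pearl [22]. Parity counterexamples go back to [20, 21].

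Drawing a mediator from another treatment arm underlies the interventional effects of [5] and is related to the organic effects of [15]. Interchange interventions [6] exchange internal states between runs of a neural network. Other experimental approaches manipulate a measured mediator [9], split the treatment into components [18], or allow richer actions on a single unit [17]. Here the transferred values are never observed, and the lower bounds cover arbitrary networks of donors and recipients.

The closest precedent for our weights is the work of Weinstein and Blei on hierarchical causal models [24]. There, many subunits that share a hidden confounder reveal the conditional distributions needed to adjust for it. The diagram in Theorem 2(c) is of this kind, and exponentially shrinking bounds are known for related panel models [3]. In those settings the pattern of sharing is given. We characterize what can be learned over all patterns that an experimenter can arrange, including for nested queries.

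Three further ideas are borrowed: probing a hidden state by copying it [12], estimating a reciprocal by a waiting time [8], and realizing a polynomial as a success probability [10].

## 6 Conclusions

Under Definitions 1 and 2, each limit on access to an unmeasured variable has an exact graphical cost. Sealing it confounds it with its children. Forbidding division confounds its children with one another. Forbidding reciprocal exchange merges c-components along cycles of transplantable variables. When none of these limits applies, the lack of measurement costs nothing in identifiability.

We have not characterized imperfect transplants, fixed domain sizes, specimens with a bounded number of portions greater than one, or restrictions on which variables can be transplanted together.

## Appendix A. Sufficiency in Theorem 1

### A.1 Notation

Fix one available experiment $do(\mathbf z_0)$. An *auxiliary specimen* of $M\in\mathbf T$ comes from a fresh unit under this experiment. That unit generates only $M$ and its ancestors in $\mathcal G[\mathbf V\setminus\mathbf Z_0]$, and is its own donor. It does not use its value of $M$, which is therefore available to others.

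For assignments $\mathbf o$ to $\mathbf O$ and $\mathbf t$ to $\mathbf T$, define the random variable $V[\mathbf o,\mathbf t]$ recursively. It is $f_V$ evaluated with measured parents at $\mathbf o$, parents in $\mathbf T$ at $\mathbf t$, and each sealed parent $P$ at $P[\mathbf o,\mathbf t]$. Put
$$I_{\mathbf R}(\mathbf o,\mathbf t)=\prod_{V\in\mathbf R\cap\mathbf O}\mathbb 1\{V[\mathbf o,\mathbf t]=o_V\}.$$
Call $\mathbf R$ *closed* if it contains all sealed parents of its members. We use three facts.

**(F1)** If $\mathbf R$ is closed, the values $V[\mathbf o,\mathbf t]$ for $V\in\mathbf R$ depend only on $\mathbf U_{\mathbf R}$ and the coordinates of $(\mathbf o,\mathbf t)$ in $\mathrm{Pa}(\mathbf R)$.

**(F2)** The sum of $I_{\mathbf R}$ over the coordinates of $\mathbf o$ in $\mathbf R$ is $1$. Indeed, $V[\mathbf o,\mathbf t]$ depends only on coordinates preceding $V$, so the equations have exactly one solution.

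**(F3)** Blocks are closed, as are all sets $\mathbf S$ in Algorithm 1 and all sets deleted by Divide. This holds because a sealed variable has both a directed and a bidirected edge to each child in $\mathcal G^\dagger$. If Divide splits $\mathbf S$ into a retained set $\mathbf S'$ and a deleted set $\mathbf D$, no bidirected edge of $\mathcal G^\dagger$ joins them. They therefore share neither an exogenous variable nor a movable parent.

Let $\mathbf B$ consist of independent auxiliary specimens of the movable variables. For values $\mathbf s$ of the divisible variables, define
$$q_{\mathbf R}(\mathbf o\mid\mathbf s)=\mathbb E\,I_{\mathbf R}(\mathbf o,(\mathbf s,\mathbf B)).$$
We have $q_{\mathbf R}\ge q_{\mathbf O}>0$ by (P).

For an accepted experiment $\mathbf Z$, put $\pi=q_{\mathbf O\setminus\mathbf Z}$. This has a direct meaning. Give a fresh recipient the intervention $do(\mathbf o_{\mathbf Z})$, the specimens $\mathbf s$, and fresh auxiliary movable specimens, and let it generate $\mathbf V\setminus(\mathbf Z\cup\mathbf T)$. Its record agrees with $\mathbf o$ with probability $\pi(\mathbf o\mid\mathbf s)$.

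**Lemma 2.** For each set $\mathbf D$ deleted by Divide, $q_{\mathbf D}(\mathbf o\mid\mathbf s)$ is a ratio of nonzero polynomials with nonnegative coefficients in the entries of $\pi(\cdot\mid\mathbf s)$. The polynomials depend on the model only through the measured domains.

*Proof.* It suffices to compute each $q_{\mathbf S}$ and $q_{\mathbf D}$ by sums, products and quotients. Initially $q_{\mathbf S}=\pi$. At a Sum step the deleted set has no child in the retained set $\mathbf S'$. By (F1) and (F2), $q_{\mathbf S'}$ is then the sum of $q_{\mathbf S}$ over the deleted measured coordinates.

At a Divide step, let $\mathbf S^{\le V}$ and $\mathbf S^{<V}$ denote initial segments of $\mathbf S$. By (F2), their $q$-functions are sums of $q_{\mathbf S}$. By (F1) and (F3), each factors over its intersections with $\mathbf S'$ and $\mathbf D$. Hence
$$\prod_{V\in\mathbf D\cap\mathbf O}\frac{q_{\mathbf S^{\le V}}}{q_{\mathbf S^{<V}}}=\prod_{V\in\mathbf D\cap\mathbf O}\frac{q_{\mathbf D^{\le V}}}{q_{\mathbf D^{<V}}}=q_{\mathbf D},\qquad q_{\mathbf S'}=\frac{q_{\mathbf S}}{q_{\mathbf D}}.\qquad∎$$

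### A.2 Proof of formula (1)

Let $\mathbf Z_j$ be the accepted experiment for $\mathbf C_j$, and let $\mathbf S_j$ be the corresponding initial set. Let $\mathbf w$ assign values to the free calls of measured variables. After substituting $\mathbf w$ for their symbols, consistency gives one assignment to $(\mathbf C_j\cup\mathrm{Pa}(\mathbf C_j))\cap\mathbf O$. Extend it by default values to an assignment $\mathbf o^j$ to all of $\mathbf O$.

Take one independent unit per block, and define its inputs $\mathbf t^j$ recursively in topological order.

- If $M\in\mathbf T\cap\mathrm{Pa}(\mathbf C_j)$, then $M$ lies in some block $\mathbf C_k$. Let $t^j_M$ be $M[\mathbf o^k,\mathbf t^k]$, evaluated in unit $k$.
- For every other $M\in\mathbf T$, let $t^j_M$ be a fresh auxiliary specimen.

Write $\mathbf s^j$ for the divisible part of $\mathbf t^j$, and $I^j_{\mathbf R}$ for $I_{\mathbf R}(\mathbf o^j,\mathbf t^j)$ in unit $j$. Then
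$$P(\mathcal E)=\sum_{\mathbf w}\mathbb E\prod_j I^j_{\mathbf C_j}. \tag{2}$$
To see this, first evaluate all blocks with the same $\mathbf U$. By induction in topological order, the product is the indicator that $\mathcal E$ holds and the free measured calls equal $\mathbf w$. Blocks are closed and use disjoint exogenous variables, so giving them independent copies of $\mathbf U$ does not change its distribution.

Form $\Omega$ by varying $\mathbf w$ and, for each $j$, the coordinates of $\mathbf o^j$ deleted by Sum steps. Consider
$$\sum_\Omega\mathbb E\prod_j\frac{I^j_{\mathbf S_j}}{\prod_{\mathbf D\in\mathcal D_j}q_{\mathbf D}(\mathbf o^j\mid\mathbf s^j)}. \tag{3}$$
We reduce (3) to (2) by following the deletions for each $j$ in order. All terms are nonnegative, so sums and expectations can be interchanged. Suppose the next step deletes $\mathbf D$ and retains $\mathbf S'$.

*Sum step.* The set $\mathbf D$ has no child in $\mathbf S'$, which contains $\mathbf C_j$ and all sets deleted later. Thus the coordinates of $\mathbf o^j$ in $\mathbf D$ affect no specimen, no remaining denominator, and no indicator other than $I^j_{\mathbf D}$. Summing over them removes $I^j_{\mathbf D}$, by (F2).

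*Divide step.* By (F3), a movable parent of $\mathbf D$ is not a parent of $\mathbf C_j$, so its specimen is auxiliary. These specimens and unit $j$'s copy of $\mathbf U_{\mathbf D}$ enter no other remaining factor, and they do not affect $\mathbf s^j$. Averaging over them replaces $I^j_{\mathbf D}$ by $q_{\mathbf D}(\mathbf o^j\mid\mathbf s^j)$, which cancels its denominator.

Hence (3) equals (2). For each member of $\Omega$, now run the design in which unit $j$ receives $do(\mathbf o^j_{\mathbf Z_j})$, generates $\mathbf S_j$, and has the donors described above. By induction in topological order, the records agree with $(\mathbf o^1,\dots,\mathbf o^r)$ exactly when $\prod_j I^j_{\mathbf S_j}=1$. On that event the actual specimens equal $\mathbf t^j$. This proves (1).

The design is allowed. The children in $\mathbf W$ of a movable variable lie in one block, so its specimen is used at most once. In the one-way case, place the auxiliary donors first and order the blocks topologically. This is possible because they are strongly connected components.

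### A.3 Recovering the weights

Fix a term of (1). By Lemma 2, its weight is $\kappa\alpha/\gamma$, where $\kappa>0$ is known and $\alpha,\gamma$ are polynomials in the tables $\pi_j(\cdot\mid\mathbf s^j)$. We may take each polynomial to have nonnegative coefficients summing to one.

Given the specimens, such a polynomial is the success probability of a finite test. Choose a monomial with probability equal to its coefficient. For each factor $\pi_j(\mathbf o\mid\mathbf s^j)$, counted with multiplicity, run a fresh recipient as in A.1. Declare success if all recipients give the specified records. Only divisible specimens are reused, and the new recipients can follow their donors, so the design remains in its class.

Run one test for $\alpha$. Repeat the test for $\gamma$ until its first success, at trial $G$. Given the specimens, $\mathbb EG=1/\gamma$. Using separate units for the different terms, put
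$$\Theta=\sum_\Omega\kappa\cdot\mathbb 1\{\text{the records match}\}\cdot\mathbb 1\{\text{the }\alpha\text{-test succeeds}\}\cdot G. \tag{4}$$
Then $\mathbb E\Theta=P(\mathcal E)$ by (1).

Define $\Theta_n$ by replacing $G$ with $\min(G,n)$. Its expectation is determined by the record distributions of finitely many finite designs. By monotone convergence, $\mathbb E\Theta_n\to P(\mathcal E)$. Thus $P(\mathcal E)$ is identifiable. ∎

## Appendix B. Necessity in Theorem 1

### B.1 Passing from $\mathcal G^\dagger$ to $\mathcal G$

We build models on $\mathcal G^\dagger$ with one exogenous variable per bidirected edge, together with private noise. To obtain models on $\mathcal G$, assign each added edge $e$ to one unmeasured $M$ that caused it. Make $U_e$ private to $M$ and append it to the value of $M$, where the children can read it.

This leaves all measured calls unchanged, and it also preserves the record distribution of every design. For sealed $M$, the children read their own unit's $U_e$. For movable $M$, the mechanism of $M$ only copies $U_e$, and distinct units read it from distinct donors. The copies they read are therefore independent of each other and of all other exogenous variables, just as on $\mathcal G^\dagger$.

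It now suffices to construct two models on $\mathcal G^\dagger$, indexed by $\sigma=\pm1$, and to check (P) after this conversion.

### B.2 The common mechanism and condition 1

Each variable has a *main coordinate*. Its domain consists of the labels and constants associated with that variable, and a new symbol $\bot$. Each call has a *switch*, which is on unless stated otherwise.

Independently for each $V$, with probability $\varepsilon$, the main coordinate is given by a uniformly random function of the parents' main coordinates. Otherwise it obeys this rule:

> If the parents' main coordinates are the argument labels of a call of $V$ whose switch is on, output that call's label. In all other cases output $\bot$.

At $\varepsilon=0$, each call in the query returns its label or $\bot$, and any $\bot$ propagates to a pinned call. Thus the main coordinates satisfy all pins exactly when all switches are on. Probabilities are continuous in $\varepsilon$, so a difference between the two models at $\varepsilon=0$ persists for some $\varepsilon>0$.

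Suppose a variable has two calls. Make their switches private fair coins, equal if $\sigma=1$ and opposite if $\sigma=-1$. At $\varepsilon=0$, the query has probability $1/2$ or $0$. A unit in a design evaluates this mechanism at most once, at an input independent of its private noise, and so consults at most one of the two switches. All record distributions therefore agree. For $\varepsilon>0$, (P) holds.

### B.3 The construction for conditions 2 and 3

Assume that condition 1 holds, and let $\mathbf C$ be a block violating condition 2 or 3. If $\mathbf C$ is inconsistent, put $\mathcal Z'=\emptyset$. Otherwise let $\mathcal Z'$ consist of the experiments disjoint from $\mathbf C$, and choose a hedge $\mathbf F_{\mathbf Z}$ for each of them. Below, a *sign* takes values in $\{\pm1\}$.

**Check signs.** Do the following independently for each $\mathbf Z\in\mathcal Z'$, writing $\mathbf F=\mathbf F_{\mathbf Z}$. For $V\in\mathbf F\setminus\mathbf C$, let $\mathrm{next}(V)$ be the next vertex on a shortest directed path to $\mathbf C$ within $\mathbf F$. Also select the first edge of a shortest bidirected path from $V$ to $\mathbf C$ within $\mathbf F$. The selected edges form a forest rooted in $\mathbf C$, with one edge per vertex of $\mathbf F\setminus\mathbf C$.

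Put an independent fair sign $g_b$ on each forest edge $b$. Give each $V\in\mathbf F\setminus\mathbf C$ a private sign $\varphi_V$ of mean $1/2$, and an additional coordinate $k_V^{\mathbf Z}$, its *check sign*. Define
$$m_V^{\mathbf Z}=\prod_{b\ni V}g_b\prod_{P:\,\mathrm{next}(P)=V}k_P^{\mathbf Z}\quad(V\in\mathbf F),\qquad k_V^{\mathbf Z}=\varphi_V\,m_V^{\mathbf Z}\quad(V\in\mathbf F\setminus\mathbf C).$$
Here $V$ reads $k_P^{\mathbf Z}$ from its input at $P$. A constant in the query is interpreted as having all its check signs equal to $+1$. Put
$$\xi_{\mathbf Z}=\prod_{V\in\mathbf C}m_V^{\mathbf Z},\qquad\lambda_{\mathbf Z}=2^{-|\mathbf F\setminus\mathbf C|}.$$

**Lemma 3.** In a unit that undergoes experiment $\mathbf Z\in\mathcal Z'$ and generates $\mathbf C$, we have $\mathbb E[\xi_{\mathbf Z}\mid k^{\mathbf Z}]=\lambda_{\mathbf Z}$.

*Proof.* The vertices of $\mathbf F\setminus\mathbf C$ lie outside $\mathbf Z\cup\mathbf T$ and lead to $\mathbf C$, so Definition 1 forces the unit to generate them. In $\prod_{V\in\mathbf F}m_V^{\mathbf Z}$, each $g_b$ occurs twice and each check sign occurs once. Substituting $m_V^{\mathbf Z}=\varphi_Vk_V^{\mathbf Z}$ for $V\notin\mathbf C$ gives $\xi_{\mathbf Z}=\prod_V\varphi_V$.

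For fixed $\varphi$, the map $g\mapsto k^{\mathbf Z}$ is a bijection. Indeed, $k^{\mathbf Z}$ determines $\prod_{b\ni V}g_b$ at every non-root vertex, and these products determine $g$ from the leaves inward. So $k^{\mathbf Z}$ is uniform and independent of $\varphi$. ∎

**Links.** The *links* are the bidirected edges of $\mathcal G^\dagger[\mathbf C]$ and, in the one-way case only, the edges $M\to V$ within $\mathbf C$ with $M\in\mathbf T$. They connect $\mathbf C$ strongly. Give each link $e$ independent fair signs $\rho_{e,J}$, one for each $J\subseteq\mathcal Z'$. For a bidirected link, these are shared exogenous noise. For a link $M\to V$, they are private to $M$ and appended to its value, where $V$ reads them.

**Switches.** Choose $V_0\in\mathbf C$. Set $c_{J,V_0}=\sigma(-1)^{|J|}\prod_{\mathbf Z\in\mathcal Z'\setminus J}\lambda_{\mathbf Z}$, and $c_{J,V}=1$ for $V\ne V_0$. For $V\in\mathbf C$, let
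$$\beta_V=2^{-|\mathcal Z'|}\sum_{J\subseteq\mathcal Z'}c_{J,V}\prod_{\mathbf Z\in J}m_V^{\mathbf Z}\prod_{e\ni V}\rho_{e,J}\ \in[-1,1].$$
Using private noise, turn the switch of $V$ on with probability $(1+\beta_V)/2$.

Suppose both ends of each link read the same signs. On averaging $\prod_{V\in\mathbf C}\beta_V$ over $\rho$, only terms using the same $J$ at all vertices survive. Therefore
$$\mathbb E_\rho\prod_{V\in\mathbf C}\beta_V=a\,\sigma\prod_{\mathbf Z\in\mathcal Z'}(\lambda_{\mathbf Z}-\xi_{\mathbf Z}),\qquad a=2^{-|\mathcal Z'||\mathbf C|}. \tag{5}$$

All domains are finite. A measured variable has only a main coordinate and check signs. For $\varepsilon>0$, its private noise gives each of its values positive probability, whatever its inputs and shared noise. Thus (P) holds, also after the conversion in B.1.

### B.4 All designs agree

Fix a design in the class. We show that the joint distribution of the main coordinates $x$ and check signs $k$ of all generated variables does not depend on $\sigma$.

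Condition on all signs $g,\varphi,\rho$. They determine $k$ and the bias $\beta_{i,V}$ used at $V$ in unit $i$. Given parent main coordinates $y$, the main coordinate of $V\in\mathbf C$ has distribution $p_V(\cdot\mid y)+\beta_{i,V}\delta_V(\cdot\mid y)$. Here $p_V$ does not depend on $\sigma$ or on the signs, and
$$\delta_V(v\mid y)=\tfrac{1-\varepsilon}{2}\,\mathbb 1\{y=(\ell_{P\to V})_P\}\big(\mathbb 1\{v=\ell_V\}-\mathbb 1\{v=\bot\}\big).$$
Variables outside $\mathbf C$ have only the term $p_V$. Expanding the product over generated variables gives
$$P(x,k)=\sum_K\Big(\prod_{(i,V)\in K}\delta_V\prod_{(i,V)\notin K}p_V\Big)\,\mathbb E\Big[\mathbb 1\{k\}\prod_{(i,V)\in K}\beta_{i,V}\Big], \tag{6}$$
where $K$ ranges over subsets of $\{(i,V):V\in\mathbf C\cap\mathbf S_i\}$. The term $K=\emptyset$ does not involve $\sigma$. Suppose another term is nonzero, and let $i$ be the largest unit index occurring in its set $K$.

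Take $(i,V)\in K$ and a link $e$ leading from $V$ to $V'$. Reversing all of unit $i$'s signs $\rho_{e,J}$ negates $\beta_{i,V}$. Another factor in the expectation must therefore read those signs. If $e$ is bidirected, that factor is $(i,V')$. If $e$ is directed, it is $(j,V')$ with $d_j(V)=i$. The design is then one-way, so $j\ge i$, and maximality gives $j=i$.

By strong connectivity, $K$ contains $(i,V)$ for every $V\in\mathbf C$, and unit $i$ is its own donor on every directed link. There are two cases.

*The block is inconsistent.* The conflict occurs at a measured variable $P$, whose children in unit $i$ all read one value. For the factors $\delta_V$ to be nonzero, its main coordinate must equal $\ell_{P\to V}$ for every child $V\in\mathbf C$. If $P\in\mathbf C$, it must also be $\ell_P$ or $\bot$. Since $\bot$ is not a label, this contradicts the conflict.

*The block violates condition 3.* Unit $i$ generates $\mathbf C$, so $\mathbf Z_i\in\mathcal Z'$. Its link signs occur in no factor of $K$ from another unit. Averaging over them produces, by (5), the factor $\lambda_{\mathbf Z_i}-\xi_{\mathbf Z_i}$. Check signs are never transplanted. Hence unit $i$'s signs $g,\varphi$ for $\mathbf Z_i$ enter the rest of the expectation only through its check signs $k^{\mathbf Z_i}$. By Lemma 3 the expectation is zero, a contradiction.

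Only the empty term remains in (6), as required.

### B.5 The query differs

Set $\varepsilon=0$ and evaluate the query. Let $\Gamma$ be the event that all check signs of pinned calls are $+1$. It has positive probability, since it holds when all $g$ and $\varphi$ are $+1$. By B.2,
$$P(\mathcal E)=2^{-|\mathbf C|}\,\mathbb E\Big[\mathbb 1_\Gamma\prod_{V\in\mathbf C}(1+\beta_V)\Big].$$
In the expansion, each nonempty proper subset of $\mathbf C$ contributes zero, because it contains exactly one end of some link. The full set contributes according to (5).

For each $\mathbf Z\in\mathcal Z'$, some forest edge $b$ joins a vertex of $\mathbf C$ to a vertex $V'\in\mathbf F_{\mathbf Z}\setminus\mathbf C$. The vertex $V'$ has no call, since otherwise it would belong to the block $\mathbf C$. Its mechanism is thus never evaluated in the query. Consequently $g_b$ occurs exactly once in $\xi_{\mathbf Z}$, and occurs neither in $\Gamma$ nor in any other $\xi$. Averaging over these signs gives
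$$P(\mathcal E)=2^{-|\mathbf C|}P(\Gamma)\Big(1+a\,\sigma\prod_{\mathbf Z\in\mathcal Z'}\lambda_{\mathbf Z}\Big).$$
This depends on $\sigma$. Taking a small $\varepsilon>0$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

Different connected components of calls use disjoint exogenous variables. Discarding components without targets therefore preserves the conditional distribution. Let $\mathcal F'$ be the conjunction of the remaining pins.

If conditions 1–3 hold, restrict the sum over $\mathbf w$ in Appendix A to assignments giving the targets specified values. The same proof identifies the joint probability of those values and $\mathcal F'$. Normalizing identifies the conditional distribution.

If a condition fails, apply Appendix B to the reduced system, with the following changes. Include the labels and constants of discarded calls in the main domains. Write $\ell^1$ for the original labeling, and obtain $\ell^0$ by giving every free call a second new symbol. Give each variable a private fair bit $\mu_V$, and each bidirected edge $e$ of $\mathcal G$ a shared fair bit $\mu_e$.

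Outside the noise event of probability $\varepsilon$, the variable $V$ outputs $\bot$ unless $\mu_e=\mu_V$ for all edges $e$ at $V$. When these bits agree, it follows the rule of B.2 with labeling $\ell^{\mu_V}$. If $\mu_V=0$, it treats its switches as on.

The models still agree on all designs. Indeed, after conditioning on all bits $\mu$, the argument of B.2 is unchanged, and each $\delta_V$ in B.4 is either unchanged or zero. For $\varepsilon>0$, (P) holds as before. Also $P(\mathcal F)>0$, since with positive probability the random functions return every call's label and all check signs are $+1$.

For $h\in\{0,1\}$, let $\mathcal E_h$ be the event that $\mathcal F'$ holds and every target has its $\ell^h$ label, with check signs $+1$. Extend $\Gamma$ to cover the check signs of targets.

At $\varepsilon=0$, any $\bot$ propagates to a pinned call or a target. On $\mathcal E_h$ there is therefore no $\bot$, so the bits agree across every pair of joined calls. Each component contains a target, so all bits at variables of $\mathbf W$ and their incident edges equal $h$. It follows that $\mathcal E_h$ holds exactly when these bits equal $h$, the event $\Gamma$ holds, and, if $h=1$, all switches are on. Hence
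$$\frac{P(\mathcal E_1)}{P(\mathcal E_0)}=P(\text{all switches are on}\mid\Gamma).$$
The right side depends on $\sigma$, by B.2 or B.5. By continuity, so does the left side for some $\varepsilon>0$. That ratio is determined by $P(\mathbf Y_*\mid\mathcal F)$, which is therefore not identifiable. ∎

## Appendix D. Proof of Theorem 2

**(a)** Every entry of every table $\pi_j$ is at least $\eta$. If $d$ bounds the degrees of the polynomials in A.3, then $\gamma\ge\eta^d$, and so $\mathbb EG^2\le2\eta^{-2d}$. The sum (4) has a fixed number of terms, and each test uses a bounded number of units. Both claimed bounds follow for $\Theta$.

**(b)** Given the specimens, $\mathbb E\min(G,n)=(1-(1-\gamma)^n)/\gamma$. By (1),
$$0\le P(\mathcal E)-\mathbb E\Theta_n\le(1-\eta^d)^n.$$
The designs determining $\mathbb E\Theta_n$ use $O(n)$ units, which proves the claim.

**(c)** The blocks are $\{M\}$ and $\{Y\}$, and there are no bidirected edges, so Theorem 1 gives identifiability.

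Let the value of $M$ be a number $p\in[1/4,3/4]$. Using private noise, let $X=1$ with probability $p$. Let $Y=1$ with probability $1/(8p)$ if $X=1$, and with probability $1/2$ otherwise. Given $p$, the four outcome probabilities are
$$\tfrac18,\qquad p-\tfrac18,\qquad\tfrac{1-p}2,\qquad\tfrac{1-p}2.$$
They are affine in $p$ and at least $1/8$. If each specimen is used at most $N$ times, the record distribution thus depends only on the first $N$ moments of $p$. The query equals $\mathbb E[1/(8p)]$.

Put $n=N+1$ and $p_k=\frac14+\frac{k}{2n}$ for $0\le k\le n$. Give $p_k$ mass $2^{-N}\binom nk$, using even $k$ in one model and odd $k$ in the other. An $n$th finite difference annihilates polynomials of degree at most $N$, so the first $N$ moments agree. The queries differ by
$$\frac{2^{-N}}8\sum_{k=0}^n\frac{(-1)^k\binom nk}{p_k}=\frac{2^{-N}}8\cdot\frac{n!\,(2n)^{-n}}{\prod_{k=0}^np_k}\ge\frac14(4e)^{-n},$$
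where we used $p_k\le1$ and $n!\ge(n/e)^n$. ∎
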